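\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,booktabs,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathrm N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Market structures and valuation domains\\ that guarantee setwise stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
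\maketitle

\begin{abstract}
We determine which combinations of market structure and preference domain guarantee a setwise stable outcome in multilateral matching with quasilinear utilities. A structure lists the coalitions that may contract, each over any finite number of agreements. Valuations come from a common domain that contains the additive valuations and is closed under relabeling, rescaling, additive shifts, direct sums, and minors. On a connected structure with at least two coalitions, existence is guaranteed in exactly four cases. Three are known: supermodular valuations, gross substitutes in a two-sided market, and submodular valuations with a regulator who signs every agreement. In the fourth, a board signs every agreement except its members' bilateral dealings with exclusive partners, and both the valuations and the revenues from marginal pricing satisfy gross substitutability. In particular, gross substitutability by itself guarantees setwise stability on a connected structure if and only if the structure is two-sided or regulated. For competitive equilibrium and choice-based stability, only the first two cases remain.
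\end{abstract}

\section{Introduction}\label{sec:intro}

An existence theorem for stable matchings has two hypotheses. One says who may contract with whom, and the other says what agents may want. With quasilinear utilities, three such pairs are well established. Gross substitutes valuations suffice in two-sided markets (\citealp{KC82,HKNOW13}). Supermodular valuations suffice however agents are allowed to contract (\citealp{RY20}). Most recently, \citet{H26} showed that submodular valuations suffice for setwise stability when a regulator signs every agreement. These theorems rest on different arguments, and nothing in them indicates how many more remain to be found.

We show that, among theorems of this form, exactly one nontrivial case is missing. A \textbf{structure} lists the coalitions that may contract, without limiting the number of agreements available to each. A \textbf{domain} is a class of valuations, common to all agents, that contains the additive valuations and is closed under some elementary operations: renaming agreements, changing the unit of money, adding fixed values to agreements, combining independent activities, and holding some agreements fixed. Each of the three classes above is a domain. Theorem~\ref{thm:main} lists all pairs of a connected structure and a domain for which a setwise stable outcome always exists. Apart from structures with a single coalition, they are the three known cases and a fourth, which we call \textbf{joint regulation}.

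Under joint regulation, no agent needs to sign every agreement. A board signs the public agreements, and each board member may also deal bilaterally with partners who have no other business. The relevant condition on preferences involves the revenue collected from an agent who is charged its marginal value for each agreement. We call a valuation \textbf{regular} if both it and this revenue function satisfy gross substitutability. Regular valuations guarantee setwise stability under joint regulation. On jointly regulated structures that are neither two-sided nor regulated, they are also necessary, unless the domain is supermodular. Quadratic congestion costs give regular valuations, whereas unit demand need not.

The classification explains the special position of regulation. Gross substitutability guarantees setwise stability on a connected structure if and only if the structure is two-sided or has a regulator (Corollary~\ref{cor:gs}). Thus, once a single three-party coalition may contract, the regulator of \citet{H26} is necessary for this guarantee. We also classify the pairs that guarantee competitive equilibrium or choice-based stability (Theorem~\ref{thm:ce}). For these notions only supermodularity and two-sided gross substitutability remain.

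The main difficulty is necessity. A setwise block must give each participant an individually rational bundle, which limits the compensation that participants can offer one another. Setwise stable outcomes therefore often exist without equilibrium prices, and the usual counterexamples do not apply. Moreover, a domain may be very small. Even if it is not supermodular, it need not contain unit-demand valuations on three agreements. We derive the restrictions on the structure using only disjoint pairs of mutually exclusive agreements, and then turn an arbitrary failure of submodularity, gross substitutability, or regularity into a market with no setwise stable outcome.

Earlier converse results fix one of the two hypotheses. \citet{GS99} and \citet{HKNOW13} fix the market form and show that substitutability is a maximal domain; \citet{DKM01} and \citet{BK19} relate equilibrium existence in exchange economies to unimodularity. In the other direction, \citet{KW82}, \citet{BGV97}, and \citet{D04} study families of coalitions that guarantee a nonempty core when each agent joins one coalition, and \citet{H22} gives a sufficient hypergraph condition for many-to-one matching. The closest work is \citet{BH21}, which characterizes the venture structures that guarantee stable and setwise stable outcomes for unrestricted preferences. We let the structure and the domain vary together. The idea of classifying all classes of functions that are closed under elementary operations is borrowed from constraint satisfaction (\citealp{S78,CCJK06}).

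Our existence argument builds on the selection principle of \citet{H26}, which picks the regulator's best individually rational outcome, and on that paper's observation that submodularity makes individual rationality hereditary. Pricing at marginal values for a submodular buyer is studied by \citet{BNP14}. Our blocking convention is that of \citet{EO06}, \citet{KW09}, \citet{BH21}, and \citet{H26}; setwise stability itself goes back to \citet{S99}.

The classification does not cover conditions that assign different roles to different agreements or agents, such as the distinction between purchases and sales in \citet{O08} and \citet{HKNOW13}, or the two groups of goods in \citet{SY06}. Nor does it cover income effects or bounds on the number of agreements per coalition.

Section~\ref{sec:framework} describes the model and states the classification. Section~\ref{sec:existence} proves existence and gives an application of joint regulation. Section~\ref{sec:nonexistence} proves the converse. Section~\ref{sec:ce} treats competitive equilibrium and choice-based stability. The longer constructions are in the appendix.

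\section{Framework}\label{sec:framework}

\subsection{Preliminaries}

Let $I$ be a finite set of agents. A \textbf{structure} $\cH$ is a nonempty family of subsets of $I$, called \textbf{coalitions}, that cover $I$ and have at least two members each. It is \textbf{connected} if any two coalitions are joined by a sequence of coalitions in which consecutive ones intersect. The components of a disconnected structure can be studied separately.

A \textbf{valuation} on a finite set $\Theta$ is a function $v:2^\Theta\to\R$ with $v(\varnothing)=0$. A \textbf{market on $\cH$} consists of a finite set $\Omega$ of agreements, a coalition $\N(w)\in\cH$ of signatories for each $w\in\Omega$, and a valuation $v_i$ on $\Omega_i=\{w:i\in\N(w)\}$ for each $i\in I$. We say that $w$ belongs to $\N(w)$. Any finite number of agreements, including zero, may belong to a coalition. For $\Psi\subseteq\Omega$, write $\Psi_i=\Psi\cap\Omega_i$ and $\N(\Psi)=\bigcup_{w\in\Psi}\N(w)$.

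A \textbf{contract} is a pair $(w,\mathbf t^w)$, where $\mathbf t^w\in\R^{\N(w)}$ lists the signatories' payments and sums to zero. An \textbf{outcome} $Y$ is a set of contracts with distinct agreements. These agreements form its \textbf{portfolio} $\tau(Y)$. For any set $Z$ of contracts, $\N(Z)$ is the set of their signatories and $Z_i$ is the subset signed by $i$. A \textbf{bundle} for $i$ is an outcome $A$ with $A=A_i$. Its utility is
\[
 u_i(A)=v_i(\tau(A))-\sum_{(w,\mathbf t^w)\in A}t_i^w .
\]
The bundle is \textbf{individually rational} if no subset of it has higher utility. An outcome $Y$ is individually rational for $i$ if $Y_i$ is, and is individually rational if this holds for all agents.

\subsection{Setwise stability}

\begin{definition}[Setwise stability]
A nonempty set $Z$ of contracts disjoint from an outcome $Y$ \textbf{setwise blocks} $Y$ if there is an outcome $Y^*$ with $Z\subseteq Y^*\subseteq Y\cup Z$ such that, for every $i\in\N(Z)$, the bundle $Y_i^*$ is individually rational and $u_i(Y_i^*)>u_i(Y_i)$. An individually rational outcome that no set setwise blocks is \textbf{setwise stable}.
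\end{definition}

When we exhibit a block, we need not check that the proposed contracts differ from existing ones. Suppose $Y$ is individually rational, and a nonempty set of agents containing $\N(Y^*\setminus Y)$ all gain from $Y^*$ and find it individually rational. Then $Y^*\setminus Y$ is nonempty, since nobody gains by deletion alone, and it setwise blocks $Y$.

\subsection{Valuations and revenues}

For a valuation $v$, define marginal values and second differences by
\begin{align*}
 m_v(w;S)&=v(S)-v(S\setminus\{w\}) &&(w\in S),\\
 \delta^v_{xy}(S)&=v(S\cup\{x\})+v(S\cup\{y\})-v(S\cup\{x,y\})-v(S) &&(x,y\notin S,\ x\ne y).
\end{align*}
The valuation is \textbf{submodular} if all second differences are nonnegative, \textbf{supermodular} if all are nonpositive, and \textbf{additive} if all vanish. It satisfies \textbf{gross substitutability} (GS) if, whenever $S$ is demanded at a real price vector and some prices rise, some set demanded at the new prices contains every element of $S$ whose price is unchanged. We use two known facts.

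\begin{lemma}[Properties of gross substitutes]\label{lem:gs}
\normalfont\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A valuation $v$ satisfies GS if and only if it is submodular and
\begin{equation}\label{eq:triple}
 \delta^v_{xy}(S)\ge\min\{\delta^v_{xz}(S),\delta^v_{yz}(S)\}
\end{equation}
for every $S$ and all distinct $x,y,z\notin S$.
\item Let $T$ and $P$ be disjoint. If $v$ on $T\cup P$ and $g$ on $P$ satisfy GS, then $f(C)=\max_{S\subseteq P}[v(C\cup S)+g(S)]$ is submodular in $C\subseteq T$.
\end{enumerate}
\end{lemma}

Part~(i) is due to \citet{RGP02}. For part~(ii), GS is equivalent to M$^\natural$-concavity (\citealp{FY03}). This property is preserved by negating the argument, by supremal convolution, and by restriction, and it implies submodularity (\citealp[Theorems~6.15 and~6.19]{M03}). The function $f$ is the convolution of $v$ with $\mathbf z\mapsto g(-\mathbf z)$, restricted to vectors whose $P$-coordinates are zero.

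\begin{definition}[Regularity]
The \textbf{revenue function} of a valuation $v$ is
\[
 R_v(S)=\sum_{w\in S}m_v(w;S).
\]
The valuation is \textbf{regular} if both $v$ and $R_v$ satisfy GS.
\end{definition}

We abbreviate $R_{v_i}$ to $R_i$.

\begin{lemma}[Marginal pricing]\label{lem:marginal}
\normalfont
Let $v$ be submodular.
\begin{enumerate}[label=(\roman*)]
\item A bundle with portfolio $S$ is individually rational if and only if the payment on each $w\in S$ is at most $m_v(w;S)$. In that case the total payment is at most $R_v(S)$, and every subset of the bundle is individually rational.
\item $R_v(S)\le v(S)$, and $R_v(S)-R_v(S\setminus\{w\})\le m_v(w;S)$ for $w\in S$.
\end{enumerate}
\end{lemma}

Marginal values weakly increase when $S$ shrinks. Removing agreements one at a time therefore gives
\begin{equation}\label{eq:telescoping}
 v(S)-v(S\setminus D)\ge\sum_{w\in D}m_v(w;S)\qquad(D\subseteq S).
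\end{equation}
Both parts follow from these two observations. The ``only if'' direction of~(i) just rules out deletions of one contract, so it holds for every valuation.

\begin{example}[GS without regularity]\label{ex:unit}
Let $v(S)=1$ for every nonempty $S\subseteq\{x,y,z\}$. This unit-demand valuation satisfies GS. Its revenue is $1$ on singletons and $0$ elsewhere, so $\delta^{R_v}_{xy}(\{z\})=-1$. Hence $v$ is not regular.
\end{example}

\subsection{The classification}

\begin{definition}[Domain]\label{def:domain}
A \textbf{domain} is a class $\cV$ of valuations on finite sets that contains all additive valuations and is closed under the following operations:
\begin{enumerate}
\item \textbf{Relabeling} the agreements.
\item \textbf{Rescaling and shifting:} replacing $v$ by $\lambda v+\alpha$, with $\lambda>0$ and $\alpha$ additive.
\item \textbf{Direct sums:} forming $S\mapsto v(S\cap\Theta)+v'(S\cap\Theta')$ from valuations on disjoint sets $\Theta$ and $\Theta'$.
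\item \textbf{Minors:} forming $S\mapsto v(S\cup S_0)-v(S_0)$ on a subset of $\Theta\setminus S_0$ from a valuation on $\Theta$, where $S_0\subseteq\Theta$.
\end{enumerate}
The pair $(\cH,\cV)$ \textbf{guarantees} setwise stability if every market on $\cH$ with valuations in $\cV$ has a setwise stable outcome.
\end{definition}

The supermodular, submodular, and GS valuations each form a domain, as their descriptions by second differences show.

\begin{definition}[Special structures]\label{def:structures}
A structure is \textbf{two-sided} if its coalitions are the edges of a bipartite graph, and \textbf{regulated} if some agent belongs to every coalition. It is \textbf{jointly regulated} if there is a nonempty set $B\subseteq I$, the \textbf{board}, such that every coalition not containing $B$ is a pair $\{r,d\}$, where $r\in B$ and $d\notin B$ belongs to no other coalition. Such an agent $d$ is a \textbf{private partner} of $r$.
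\end{definition}

A regulated structure is jointly regulated with a one-member board and no private partners. The structure $\{\{r,j,a\},\{r,d\},\{j,e\}\}$ is jointly regulated with board $\{r,j\}$, but it is neither regulated nor two-sided.

\begin{theorem}[Classification]\label{thm:main}
\normalfont
Let $\cH$ be a connected structure and $\cV$ a domain. Then $(\cH,\cV)$ guarantees setwise stability if and only if at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item every valuation in $\cV$ is supermodular;
\item $\cH$ is two-sided and every valuation in $\cV$ satisfies GS;
\item $\cH$ is regulated and every valuation in $\cV$ is submodular;
\item $\cH$ is jointly regulated and every valuation in $\cV$ is regular;
\item $\cH$ consists of a single coalition.
\end{enumerate}
\end{theorem}

The valuation in Example~\ref{ex:unit} is neither supermodular nor regular, and a structure with a single coalition is regulated. Applying the theorem to the domain of all GS valuations therefore gives the following.

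\begin{corollary}[Two sides or a regulator]\label{cor:gs}
\normalfont
Every market with GS valuations on a connected structure $\cH$ has a setwise stable outcome if and only if $\cH$ is two-sided or regulated.
\end{corollary}

In particular, partial regulation can remove a guarantee that was already present. Take a connected two-sided structure that is not a star, and add a new agent to some of its coalitions. Setwise stability under GS remains guaranteed if the agent joins all of the coalitions or none of them, and in no other case.

\section{Existence}\label{sec:existence}

\subsection{Competitive equilibria and single coalitions}\label{subsec:known}

A \textbf{competitive equilibrium} consists of a portfolio $\Psi$ and, for every $w\in\Omega$, a vector $\mathbf p^w\in\R^{\N(w)}$ summing to zero, such that each $\Psi_i$ maximizes $v_i(S)-\sum_{w\in S}p_i^w$ over $S\subseteq\Omega_i$. An equilibrium exists when all valuations are supermodular (\citealp[Proposition~3 and Theorem~2]{RY20}). It also exists in a two-sided market with GS valuations, which is a trading network with fully substitutable preferences (\citealp[Theorem~1]{HKNOW13}).

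The equilibrium outcome $Y=\{(w,\mathbf p^w):w\in\Psi\}$ is individually rational. Suppose $Z$ is a nonempty set of contracts disjoint from $Y$, and every $i\in\N(Z)$ strictly prefers to $Y_i$ some bundle that contains $Z_i$ and is contained in $Y\cup Z$. That bundle would be no improvement at equilibrium prices, so
\begin{equation}\label{eq:ce}
 \sum_{(w,\mathbf t^w)\in Z_i}(p_i^w-t_i^w)>0\qquad\text{for every }i\in\N(Z).
\end{equation}
The left-hand sides sum to zero, a contradiction. Thus $Y$ is setwise stable, which settles cases~(i) and~(ii).

In case~(v), total utility depends only on the portfolio, so some individually rational outcome maximizes it. A setwise block would involve every agent and lead to an individually rational outcome with higher total utility. The maximizer is therefore setwise stable.

\subsection{Joint regulation}

Case~(iii) is due to \citet{H26}. The next result contains it together with case~(iv).

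\begin{proposition}[Existence under joint regulation]\label{prop:board}
\normalfont
Consider a market on a jointly regulated structure. Suppose all valuations are submodular, every board member who has a private partner has a GS valuation, and every private partner has a GS revenue function. Then a setwise stable outcome exists.
\end{proposition}

The board can maximize its total utility as a single regulator would. It must then divide the proceeds so that no member wants to abandon public agreements and turn to its private partners.

Let $T$ be the set of agreements signed by the whole board $B$. For $r\in B$, let $P_r=\Omega_r\setminus T$, and let $g_r$ be the direct sum of the revenue functions of $r$'s private partners. Define
\[
 f_r(C)=\max_{S\subseteq P_r}\,[v_r(C\cup S)+g_r(S)]\qquad(C\subseteq T).
\]
Each $f_r$ is submodular, by Lemma~\ref{lem:gs}(ii) if $r$ has a private partner and because $f_r=v_r$ otherwise. Let $J$ be the set of agents who are neither board members nor private partners. They sign only agreements in $T$. Choose $C^*\subseteq T$ to maximize
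\begin{equation}\label{eq:joint}
 \sum_{r\in B}f_r(C)+\sum_{i\in J}R_i(C_i),
\end{equation}
and choose $S_r\subseteq P_r$ attaining $f_r(C^*)$.

We construct an outcome $Y$ with portfolio $C^*\cup\bigcup_{r\in B}S_r$. Each agent outside the board pays its marginal value on each of its agreements. This determines the transfers on the sets $S_r$. For $w\in C^*$, let $\pi^w$ be the total payment on $w$ by agents in $J$. Comparing $C^*$ with $C^*\setminus\{w\}$ in \eqref{eq:joint} and using Lemma~\ref{lem:marginal}(ii) gives
\[
 \sum_{r\in B}\bigl[f_r(C^*)-f_r(C^*\setminus\{w\})\bigr]+\pi^w\ge0 .
\]
We can therefore choose payments $t_r^w\le f_r(C^*)-f_r(C^*\setminus\{w\})$ that sum to $-\pi^w$ over $r\in B$. This completes $Y$. By \eqref{eq:telescoping} applied to $f_r$,
\begin{equation}\label{eq:member}
 f_r(C)-\sum_{w\in C}t_r^w\le f_r(C^*)-\sum_{w\in C^*}t_r^w=u_r(Y_r)
 \qquad(C\subseteq C^*).
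\end{equation}
The board's total utility at $Y$ is the maximum of \eqref{eq:joint}.

Let $Y^*$ be any outcome that is individually rational for all agents outside the board. Each of these agents pays at most the revenue of its portfolio, by Lemma~\ref{lem:marginal}(i). This has two consequences:
\begin{enumerate}[label=(\alph*)]
\item The board's total utility at $Y^*$ is at most the maximum of \eqref{eq:joint}.
\item If every contract of $Y^*$ with an agreement in $T$ belongs to $Y$, then by \eqref{eq:member} no board member is better off at $Y^*$ than at $Y$.
\end{enumerate}
By Lemma~\ref{lem:marginal}(i), every subset of $Y$ is individually rational for the agents outside the board. Hence~(b) shows that $Y$ is individually rational for the board members as well.

Suppose $Z$ setwise blocks $Y$ with final outcome $Y^*$. An agent outside the board either belongs to $\N(Z)$ or only loses contracts, so $Y^*$ is individually rational for that agent. If $Z$ involves an agreement in $T$, every board member gains, contrary to~(a). Otherwise some board member gains, contrary to~(b). This proves Proposition~\ref{prop:board} and the ``if'' direction of Theorem~\ref{thm:main}.

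\subsection{Application: a program run by several agencies}\label{subsec:application}

Suppose several public agencies run a common program. Each program agreement needs the signatures of all the agencies and may involve any group of contractors. Each agency also buys services from its own suppliers, who have no other business in the market. This structure is jointly regulated, with the agencies as its board.

Each participant sorts its agreements into a family $\mathcal L$ of categories, any two of which are nested or disjoint, and bears a congestion cost in each category:
\begin{equation}\label{eq:laminar}
 v(S)=\sum_{w\in S}\alpha^w-\sum_{Q\in\mathcal L}\ \sum_{k=1}^{|S\cap Q|}\kappa_Q(k).
\end{equation}
Assume that each marginal cost $\kappa_Q(k)$ is nondecreasing and convex in $k$, as it is for quadratic costs. These valuations form a domain. The revenue function is obtained by replacing the cost of $k\ge1$ agreements in category $Q$ by $k\kappa_Q(k)$. This is convex in $k$, since its second difference is
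\[
 (k-1)\bigl[\kappa_Q(k+1)-2\kappa_Q(k)+\kappa_Q(k-1)\bigr]+2\bigl[\kappa_Q(k+1)-\kappa_Q(k)\bigr]\ge0,
\]
where the first term is absent for $k=1$. Thus $v$ and $R_v$ are both laminar concave functions, which satisfy GS (\citealp[Section~6.3]{M03}). A setwise stable outcome exists by Proposition~\ref{prop:board}. If some coalition has three or more members, a competitive equilibrium need not exist, by Theorem~\ref{thm:ce} below. On the structure following Definition~\ref{def:structures}, this domain falls under case~(iv) of Theorem~\ref{thm:main} and under no other case.

\section{Nonexistence}\label{sec:nonexistence}

Throughout this section, $\cV$ is a domain containing a valuation that is not supermodular.

\subsection{Conflicts}\label{subsec:conflicts}

A \textbf{penalty} on a set $Q$ is a valuation $h$ on $Q$ that vanishes on singletons and satisfies $m_h(w;S)\le-1$ whenever $w\in S$ and $|S|\ge2$. Some valuation in $\cV$ has a positive second difference. Taking the corresponding two-element minor, shifting, and rescaling shows that $\cV$ contains a penalty on a pair.

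In the markets that we construct, most agents are \textbf{simple}. This means that their valuations have the form
\[
 v_i(S)=\sum_{w\in S}\alpha_i^w+M\sum_Q h_Q(S\cap Q),
\]
where $Q$ ranges over some disjoint subsets of $\Omega_i$, called $i$'s \textbf{groups}, and each $h_Q\in\cV$ is a penalty. Such a valuation belongs to $\cV$. Two agreements \textbf{conflict at $i$} if they lie in the same group of $i$. A portfolio is \textbf{conflict-free} if no two of its agreements conflict at any agent. Except in the proof of Lemma~\ref{lem:irregular}, all groups are pairs. We may thus prescribe any conflicts at common signatories, provided that no agreement has two conflicts at the same agent.

We always choose $M$ last, and large enough that every individually rational outcome has a conflict-free portfolio. This is possible because each signatory of an agreement pays at most its marginal value, so these marginal values have a nonnegative sum. For an agreement in a conflict, the sum is at most a constant minus $M$.

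A simple agent's \textbf{share} in a contract $(w,\mathbf t^w)$ is $\sigma_i^w=\alpha_i^w-t_i^w$. Its utility from a conflict-free bundle is the sum of its shares, and the bundle is individually rational if and only if every share is nonnegative. If all signatories of $w$ are simple, their shares can be any numbers summing to the \textbf{worth} $c^w=\sum_{i\in\N(w)}\alpha_i^w$. When we specify only a worth, it is assigned to an arbitrary signatory. Given an outcome, a subset $\Gamma$ of its portfolio, and a set $K$ of simple agents, write
\[
 \sigma_K(\Gamma)=\sum_{w\in\Gamma}\ \sum_{i\in K\cap\N(w)}\sigma_i^w ,
 \qquad\text{and let}\qquad c(\Phi)=\sum_{w\in\Phi}c^w .
\]

\begin{lemma}[Replacement inequality]\label{lem:replace}
\normalfont
Let $Y$ be setwise stable with portfolio $\Psi$, and let $\Gamma\subseteq\Psi$. Let $\Phi$ be a set of agreements with simple signatories and nonnegative worths. If $\Phi$ is disjoint from $\Psi\setminus\Gamma$ and $\Phi\cup(\Psi\setminus\Gamma)$ is conflict-free, then
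\[
 c(\Phi)\le\sigma_{\N(\Phi)}(\Gamma).
\]
\end{lemma}

Suppose the inequality fails. Keeping $\Gamma$ fixed, pass to a minimal subset $\Phi$ for which it fails. This subset is nonempty. For a nonempty $K\subseteq\N(\Phi)$, let $\Phi_K$ be the set of agreements in $\Phi$ with a signatory in $K$. Minimality and nonnegativity of shares give
\[
 c(\Phi\setminus\Phi_K)\le\sigma_{\N(\Phi)\setminus K}(\Gamma),
 \qquad\text{and hence}\qquad c(\Phi_K)>\sigma_K(\Gamma).
\]
For small $\varepsilon>0$, we thus have $c(\Phi_K)\ge\sigma_K(\Gamma)+\varepsilon|K|$ for all such $K$. By the supply--demand theorem (\citealp{G57}), these inequalities allow the worth of each agreement in $\Phi$ to be divided into nonnegative shares so that each $i\in\N(\Phi)$ receives at least $\sigma_{\{i\}}(\Gamma)+\varepsilon$ in total. Dropping $\Gamma$ and signing these contracts is a setwise block. This proves the lemma.

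We refer to a use of Lemma~\ref{lem:replace} as \emph{replacing $\Gamma$ by $\Phi$}.

\subsection{Restrictions on the structure}

\begin{lemma}[Three obstructions]\label{lem:obstructions}
\normalfont
The pair $(\cH,\cV)$ does not guarantee setwise stability if $\cH$ contains any of the following:
\begin{enumerate}[label=(\alph*)]
\item two-member coalitions forming an odd cycle;
\item coalitions $E,F,G$ such that $E$ meets both $F$ and $G$, $E\cap F\cap G=\varnothing$, and either $|E\cap F|\ge2$ or $|F|\ge3$;
\item $k\ge4$ coalitions with no common member, any $k-1$ of which have a common member.
\end{enumerate}
\end{lemma}

Three coalitions $E$, $\{r,d\}$, and $\{j,e\}$ form a \textbf{bridge with center $E$} if $r,j,d,e$ are distinct, $r,j\in E$, and $d,e\notin E$.

\begin{lemma}[Structures without obstructions]\label{lem:structure}
\normalfont
Suppose $\cH$ is connected, is not regulated, and contains none of the obstructions in Lemma~\ref{lem:obstructions}. Then either $\cH$ is two-sided and contains a bridge, or $\cH$ is jointly regulated and contains a bridge whose center has at least three members.
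\end{lemma}

First, $\cH$ has the \emph{Helly property}: pairwise intersecting coalitions have a common member. Otherwise, take a minimal pairwise intersecting family with no common member. If it has at least four coalitions, it is obstruction~(c). If it has three, it is obstruction~(b) unless all three are pairs, in which case it is obstruction~(a).

If all coalitions are pairs, then $\cH$ is a connected bipartite graph other than a star. It contains a path with three edges, which is a bridge.

Suppose instead that some coalition $E$ has at least three members. Call a coalition \emph{central} if it meets every coalition, and \emph{peripheral} otherwise. For a peripheral coalition $F$, connectedness gives a coalition disjoint from $F$ and a third coalition meeting both. Since obstruction~(b) is absent, $|F|=2$. In particular, $E$ is central.

Let $P$ be peripheral, and let $P'$ be disjoint from it. Every central coalition meets $P$ and $P'$, so it contains exactly one member of $P$, again by the absence of~(b). By the Helly property, this member $r(P)$ is the same for all central coalitions. The other member $d(P)$ belongs to no central coalition. If $d(P)$ belonged to another coalition $Q$, then $Q=\{r(Q),d(P)\}$, and $P,Q,E$ would violate the Helly property.

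Since $\cH$ is not regulated, the Helly property also shows that two disjoint coalitions exist. The agents $r(P)$ therefore form a nonempty board. Two disjoint coalitions form a bridge with center $E$, which proves Lemma~\ref{lem:structure}.

\subsection{Restrictions on the domain}\label{subsec:domain}

Any failure of GS in $\cV$ yields one of two \textbf{test valuations}. Both belong to $\cV$ and satisfy
\begin{equation}\label{eq:test}
 v(\{x\})=v(\{y\})=v(\{x,y\})=\delta,\qquad\text{where }\delta=\delta^v_{xy}(\varnothing).
\end{equation}
\begin{description}
\item[Type A.] If some valuation in $\cV$ is not submodular, take a minor on $\{x,y\}$ with a negative second difference. Rescale it so that $\delta=-3$, and shift it to obtain \eqref{eq:test}.
\item[Type B.] If some valuation in $\cV$ is submodular but violates \eqref{eq:triple}, take the corresponding minor on $\{x,y,z\}$. Rescale it so that $\delta+3<\min\{\delta^v_{xz}(\varnothing),\delta^v_{yz}(\varnothing)\}$, and shift it to obtain \eqref{eq:test} and $v(\{z\})=\delta+3$. Here $\delta\ge0$, and $z$ has a negative marginal value whenever $x$ or $y$ is present.
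\end{description}
In both types, an agent bears a cost of $3$ for signing one or both of $x$ and $y$. In type~B, this cost comes from giving up $z$.

\begin{lemma}[Failures of submodularity and GS]\label{lem:test}
\normalfont
The pair $(\cH,\cV)$ does not guarantee setwise stability in either of the following cases:
\begin{enumerate}[label=(\Alph*)]
\item $\cH$ contains two distinct intersecting coalitions, and some valuation in $\cV$ is not submodular.
\item $\cH$ contains a bridge, and some valuation in $\cV$ is submodular but violates GS.
\end{enumerate}
\end{lemma}

\begin{lemma}[Failures of regularity]\label{lem:irregular}
\normalfont
The pair $(\cH,\cV)$ does not guarantee setwise stability if $\cH$ contains a bridge whose center has at least three members, and some valuation in $\cV$ satisfies GS but is not regular.
\end{lemma}

An irregular private partner can make it impossible to divide the board's maximal total as in Proposition~\ref{prop:board}. This alone does not rule out stability, because a partner who pays less than its marginal values may refuse to renegotiate. The proof of Lemma~\ref{lem:irregular} uses a third member of the center to create an alternative that is almost optimal for the other agents and does not need the partner's consent. This alternative blocks every outcome that is generous to the partner.

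We can now prove the ``only if'' direction of Theorem~\ref{thm:main}. Suppose $(\cH,\cV)$ guarantees setwise stability, and neither~(i) nor~(v) holds. By Lemma~\ref{lem:test}(A), every valuation in $\cV$ is submodular. If $\cH$ is regulated, (iii) holds. Otherwise Lemmas~\ref{lem:obstructions} and~\ref{lem:structure} show that $\cH$ contains a bridge, so every valuation in $\cV$ satisfies GS by Lemma~\ref{lem:test}(B). If $\cH$ is two-sided, (ii) holds. If it is not, Lemmas~\ref{lem:structure} and~\ref{lem:irregular} give~(iv).

\section{Competitive equilibrium and choice-based stability}\label{sec:ce}

Following \citet{HKNOW13}, say that a nonempty finite set $Z$ of contracts disjoint from $Y$ \textbf{blocks} $Y$ if, for each $i\in\N(Z)$, every optimal bundle for $i$ within $Y\cup Z$ contains $Z_i$. An individually rational outcome with no block is \textbf{stable}. The participants need not agree on which contracts to drop. Guarantees of stability and of competitive equilibrium are defined as in Definition~\ref{def:domain}.

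\begin{theorem}[Classification for equilibrium and stability]\label{thm:ce}
\normalfont
For a connected structure $\cH$ and a domain $\cV$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $(\cH,\cV)$ guarantees competitive equilibrium;
\item $(\cH,\cV)$ guarantees stability;
\item case~(i) or case~(ii) of Theorem~\ref{thm:main} holds.
\end{enumerate}
\end{theorem}

Section~\ref{subsec:known} shows that (c) implies~(a). A block of an equilibrium outcome would satisfy \eqref{eq:ce}, so (a) implies~(b). Now suppose (c) fails, so that Section~\ref{subsec:conflicts} applies. We use the fact that a single new contract blocks an individually rational outcome whenever each signatory can gain by adding it and possibly dropping other contracts.

Suppose first that $\cH$ is not two-sided. It then contains an odd cycle of pairs or a coalition with at least three members. In either case we can form a cycle of $k$ agreements of worth $1$, with $k$ odd, whose $k$ conflicts are at distinct agents. In the second case we use three agreements of the same coalition. Consider a stable outcome. For each of the $k$ agents, let $q_i$ be its share in the signed agreement of its group, or zero if there is none. If an unsigned agreement has conflicts at $i$ and $j$, then $q_i+q_j\ge1$, since otherwise a contract for it blocks. At least $(k+1)/2$ agreements are unsigned, and each positive $q_i$ appears in only one of these inequalities. But the $q_i$ sum to at most $(k-1)/2$, a contradiction.

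Suppose next that $\cH$ is two-sided, so that some valuation in $\cV$ violates GS. Take a coalition $\{r,j\}$ and give $r$ a test valuation, all of whose agreements belong to $\{r,j\}$. Let $j$ be simple, with coefficient $4$ on each of $x$ and $y$, coefficient $0$ on $z$ in type~B, and the group $\{x,y\}$. Consider a stable outcome. If neither $x$ nor $y$ is signed, then $r$'s utility is at most $\delta+3$, and $x$ with a payment of $7/2$ to $r$ blocks. By symmetry, we may thus assume that $x$ is signed. It is then the only signed agreement. Agent $r$ receives at least $3$: in type~A by individual rationality, and in type~B because otherwise $z$ with a small payment to $j$ blocks. Now $y$ with a payment of $1$ to $r$ blocks, since $r$ gains by adding it and $j$ gains by switching to it. Hence (b) fails, which proves Theorem~\ref{thm:ce}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:obstructions}}

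All agents in this proof are simple. In each case, suppose a setwise stable outcome with portfolio $\Psi$ exists.

\paragraph{Obstruction (a).}
Give each of the $k$ pairs in the cycle one agreement of worth $1$, and let each agent's two agreements conflict at that agent. Replacing $\Psi$ by one agreement shows that the utilities of its two signatories sum to at least $1$. Total utility is therefore at least $k/2$. But total utility equals $|\Psi|\le(k-1)/2$.

\medskip
In the other two cases, we divide the agreements into \emph{incumbents} of equal worth and \emph{challengers} of a smaller positive worth. The incumbents will form a conflict-free set of maximum cardinality, and hence the unique conflict-free set of maximum worth. Replacing $\Psi$ by the incumbents shows that their total worth is at most $c(\Psi)$. Thus $\Psi$ must be the set of incumbents.

\paragraph{Obstruction (b).}
Choose $r\in E\cap F$, $j\in E\cap G$, and $e\in G\setminus\{j\}$. Note that $j\notin F$. Let $x,y$ belong to $E$ and $x',y'$ belong to $G$. Impose the conflicts
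\begin{equation}\label{eq:rival}
 \{x,x'\}\text{ and }\{y,y'\}\text{ at }j,\qquad \{x',y'\}\text{ at }e.
\end{equation}
If $E\cap F$ contains a second agent $r'$, add an agreement $z$ of $F$ that conflicts with $x$ at $r$ and with $y$ at $r'$. Otherwise choose distinct $a,b\in F\setminus\{r\}$ and add agreements $z_1,z_0,z_2$ of $F$, with conflicts
\[
 \{x,z_1\}\text{ and }\{z_2,y\}\text{ at }r,\qquad
 \{z_1,z_0\}\text{ at }a,\qquad \{z_0,z_2\}\text{ at }b.
\]
The conflicts form a cycle of length five or seven, and consecutive conflicts are at different agents. The incumbents are $x$, $y$, and $z_0$ if present, each of worth $5$. The other agreements have worth $4$.

Replacing $x$ by $x'$, or $y$ by $y'$, gives $\sigma_G(\{x\})\ge4$ and $\sigma_G(\{y\})\ge4$. Replacing $\Psi$ by $\{z\}$ gives $4\le\sigma_F(\{x,y\})$ in the first construction. Replacing $\Psi$ by $\{z_1,z_2\}$ gives $8\le\sigma_F(\{x,y\})+5$ in the second. No signatory of $x$ or $y$ lies in both $F$ and $G$, so the shares in $x$ and $y$ sum to at least $11$. Their total worth is only $10$.

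\paragraph{Obstruction (c).}
Let the coalitions be $F_1,\dots,F_k$, and choose $a_l\in\bigcap_{m\ne l}F_m$. Since $a_l\notin F_l$, these agents are distinct. Let $y$ be an incumbent belonging to $F_k$.

For each $l\le k-1$, create a path of $2k-5$ agreements of $F_l$ that alternates between challengers and incumbents and has challengers at both ends. Label its $k-2$ challengers $z_{lm}$, where $m\le k-1$ and $m\ne l$. Let $y$ conflict with the first agreement of the path, and let consecutive agreements on the path conflict. Place these conflicts alternately at $a_{l+1}$ and $a_{l+2}$, beginning with the one involving $y$. Here indices are reduced modulo $k-1$ to lie in $\{1,\dots,k-1\}$. Because $k\ge4$, these two agents are distinct members of $F_l\cap F_k$. Finally, let $z_{lm}$ and $z_{ml}$ conflict at $a_k$. No agreement has two conflicts at the same agent. Incumbents have worth $1$ and challengers have worth $1-1/k^2$.

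A conflict-free set contains at most $k-3$ agreements of a path unless it contains all of that path's challengers. The latter can happen for only one path, and it excludes $y$. The incumbents therefore have maximum cardinality, and $\Psi$ is the set of incumbents.

Replacing $y$ and the incumbents of path $l$ by the challengers of that path gives
\[
 \sigma_{F_l}(\{y\})\ge(k-2)\Bigl(1-\frac1{k^2}\Bigr)-(k-3)=1-\frac{k-2}{k^2}.
\]
Hence $\sum_{l<k}\sigma_{F_l}(\{y\})>k-2$. But each signatory of $y$ lies in at most $k-2$ of $F_1,\dots,F_{k-1}$, so this sum is at most $k-2$.

\subsection{Proof of Lemma~\ref{lem:test}}

In case~(A), label the two coalitions $E$ and $G$ so that $E\not\subseteq G$. Choose $r\in E\setminus G$, $j\in E\cap G$, and $e\in G\setminus\{j\}$. In case~(B), let the bridge be $E$, $\{r,d\}$, and $G=\{j,e\}$.

Give $r$ the test valuation of the corresponding type. The agreements $x,y$ belong to $E$, and in case~(B) the agreement $z$ belongs to $\{r,d\}$. Add agreements $x',y'$ of $G$. All agents other than $r$ are simple, with the conflicts \eqref{eq:rival}. Agent $j$ has coefficient $4$ on each of $x,y$ and $3$ on each of $x',y'$. All other coefficients are zero. Suppose $Y$ is setwise stable.

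\paragraph{Neither $x$ nor $y$ is signed.}
Then $u_r(Y_r)\le\delta+3$. Indeed, in case~(A) both sides are zero, and in case~(B) agent $d$ does not pay a positive amount for $z$. At least one of $x',y'$ is unsigned, say $x'$. Let $r$ drop $z$ if it is signed, and let $E$ sign $x$ with a receipt of $7/2$ for $r$ and positive shares summing to $1/2$ for its other members. This is a setwise block.

\medskip
Thus $x$ or $y$ is signed. In case~(B), $z$ is then unsigned, since its signatories' marginal values would have a negative sum. Moreover,
\begin{equation}\label{eq:reservation}
 u_r(Y_r)\ge\delta+3 .
\end{equation}
In case~(A), this follows from individual rationality. In case~(B), $r$ could otherwise drop all its contracts and sign $z$ with a small payment to $d$.

\paragraph{Exactly one of $x,y$ is signed.}
All utilities are nonnegative and sum to at most $\delta+7$. Drop all contracts, and let $E$ sign $x$ and $y$ with the same transfer vector. The members of $E$ then obtain $\delta+8$ in total, so the transfers can be chosen to make each of them strictly better off. The simple members have positive shares. By \eqref{eq:reservation}, agent $r$ has positive utility and a positive receipt on each contract, so by \eqref{eq:test} its bundle is individually rational. This is a setwise block.

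\paragraph{Both $x$ and $y$ are signed.}
Replacing $x$ by $x'$, or $y$ by $y'$, gives $\sigma_G(\{x\})\ge3$ and $\sigma_G(\{y\})\ge3$. By \eqref{eq:reservation}, agent $r$ receives at least $3$ in total. The other signatories' shares in $x$ and $y$ are nonnegative and therefore sum to at most $8-3=5$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:irregular}}

Let $v\in\cV$ be a GS valuation on $\Theta$ whose revenue function $R=R_v$ violates GS. Let the bridge be $E,\{r,d\},\{j,e\}$, and choose $a\in E\setminus\{r,j\}$.

\paragraph{Step 1: $\cV$ contains a penalty on three agreements.}
Expanding the definition of $R$ gives
\begin{equation}\label{eq:revenue-difference}
 \delta^R_{xy}(S)=2\delta^v_{xy}(S)+\sum_{s\in S}\bigl[\delta^v_{xy}(S)-\delta^v_{xy}(S\setminus\{s\})\bigr].
\end{equation}
We claim that $\delta^v_{xy}(S)$, $\delta^v_{xz}(S)$, and $\delta^v_{yz}(S)$ are all positive for some $S$ and distinct $x,y,z\notin S$.

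Suppose not. By \eqref{eq:triple}, at least two of every such three numbers vanish. The expression $\delta^v_{xy}(S\cup\{z\})-\delta^v_{xy}(S)$ is symmetric in $x,y,z$. Evaluating it at a pair whose second difference vanishes at $S$ shows that it is nonnegative. Thus $\delta^v_{xy}(S)$ is nondecreasing in $S$. By \eqref{eq:revenue-difference}, $\delta^R_{xy}(S)$ is then nonnegative, and it vanishes whenever $\delta^v_{xy}(S)$ does. In particular, the right-hand side of \eqref{eq:triple} for $R$ is always zero. So $R$ satisfies GS, a contradiction.

Take the minor on $\{x,y,z\}$ given by the claim. Shift it to vanish on singletons, and rescale it so that its three second differences at $\varnothing$ are at least $1$. By submodularity, it is a penalty.

\paragraph{Step 2: normalizing $v$.}
Rescaling or shifting $v$ has the same effect on $R$. For distinct $s_1,s_2\in\Theta$ and $C\subseteq\{s_1,s_2\}$, let
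\[
 \rho(C)=\max\{R(C\cup S):S\subseteq\Theta\setminus\{s_1,s_2\}\}.
\]
We first choose $s_1,s_2$ and shift $v$ so that
\begin{equation}\label{eq:complement}
 \rho(\{s_1,s_2\})+\rho(\varnothing)>\rho(\{s_1\})+\rho(\{s_2\}).
\end{equation}
If $R$ is not submodular, choose $s_1,s_2,S$ with $\delta^R_{s_1s_2}(S)<0$. Add large positive values to the agreements in $S$, and large negative values to the other agreements in $\Theta\setminus\{s_1,s_2\}$. All four maxima are then attained at $S$, which gives \eqref{eq:complement}.

If $R$ is submodular, Lemma~\ref{lem:gs}(i) gives $s_1,s_2,s_3,S$ and a number $\theta$ with
\[
 0\le\delta^R_{s_1s_2}(S)<\theta<\min\{\delta^R_{s_1s_3}(S),\delta^R_{s_2s_3}(S)\}.
\]
Shift the values on $\Theta\setminus\{s_1,s_2,s_3\}$ as before, and shift the value of $s_3$ so that $R(S\cup\{s_3\})-R(S)=\theta$. The maximum defining $\rho(C)$ is attained at $S\cup\{s_3\}$ for $C=\varnothing$ and at $S$ otherwise. The two sides of \eqref{eq:complement} then differ by $\theta-\delta^R_{s_1s_2}(S)>0$.

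After shifting the values of $s_1$ and $s_2$ and rescaling, we may assume that
\[
 \rho(\{s_1\})=\rho(\{s_2\})=\rho(\varnothing),\qquad
 \rho(\{s_1,s_2\})=\rho(\varnothing)+7 .
\]

\paragraph{Step 3: the valuation of $d$.}
Let $L=\max_S[v(S)-R(S)]\ge0$. Define $v'$ on two new agreements $b_1,b_2$ by
\[
 v'(\{b_1\})=v'(\{b_2\})=2L+2,\qquad v'(\{b_1,b_2\})=3L+2 .
\]
This is a rescaled and shifted penalty, so it lies in $\cV$. Its revenue is $2L+2$ on each singleton and $2L$ on the pair. Thus $v'-R_{v'}$ equals $L+2$ on the pair and zero elsewhere.

Let $v_d$ be the direct sum of $v$ and $v'$ on $\Delta=\Theta\cup\{b_1,b_2\}$, and put $\bar\rho=\rho(\varnothing)+2L+2>0$. Let $S_0$ maximize $R_d$ among subsets of $\Delta\setminus\{s_1,s_2\}$. Let $S_1$ be the union of $\{b_1,b_2\}$ and a maximizer of $R$. The valuation $v_d$ is submodular and has the following properties:
\begin{enumerate}[label=(P\arabic*)]
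\item $R_d(S)\le\bar\rho+7$ for all $S$, and $R_d(S)\le\bar\rho$ unless $\{s_1,s_2\}\subseteq S$.
\item If $s_1,s_2\notin S$ and $R_d(S)\ge\bar\rho-1$, then $v_d(S)-R_d(S)\le L$.
\item $R_d(S_0)=\bar\rho$, $R_d(S_1)=\bar\rho+5$, and $v_d(S_1)-R_d(S_1)\ge L+2$.
\item All marginal values of $v_d$ at $S_0$ and at $S_1$ are nonnegative.
\end{enumerate}
Properties (P1) and (P3) follow from the definitions and Lemma~\ref{lem:marginal}(ii). For (P2), a set that avoids $s_1,s_2$ and contains both $b_1$ and $b_2$ has revenue at most $\bar\rho-2$. For (P4), the marginal values of $b_1$ and $b_2$ at $S_1$ equal $L$. In every other case, removing the agreement does not increase revenue, so Lemma~\ref{lem:marginal}(ii) applies.

\paragraph{Step 4: the market.}
The agreements in $\Delta$ belong to $\{r,d\}$. Agreements $x',y'$ belong to $\{j,e\}$. Agreements $x,y$, and two agreements $s^+,s^-$ for each $s\in\Delta$, belong to $E$. Write $\Delta^+=\{s^+:s\in\Delta\}$, $\Delta^-=\{s^-:s\in\Delta\}$, and $n=|\Delta|$. All agents except $d$ are simple, with the following conflicts.
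\begin{itemize}
\item The conflicts \eqref{eq:rival} hold.
\item The agreements in $\Delta^+\cup\Delta^-$ are arranged in a cycle that alternates between the two sets. Consecutive agreements conflict, alternately at $j$ and at $a$.
\item The groups of $r$ are $\{s_1,s_1^+,x\}$, $\{s_2,s_2^+,y\}$, and $\{s,s^+\}$ for every other $s\in\Delta$. Step~1 supplies the penalties on the two triples.
\end{itemize}
Agent $r$ has zero coefficients on $\Delta$, so its shares there are the payments of $d$. Put $\beta=\bar\rho+19$ and $W=n\beta+\bar\rho$. The worths are
\[
 c^x=c^y=9,\qquad c^{x'}=c^{y'}=7,\qquad
 c^{s^-}=\beta,\qquad c^{s^+}=\beta+\frac{\bar\rho+10}{n}.
\]

Suppose $Y$ is setwise stable with portfolio $\Psi$. Let $\pi$ be the total payment of $d$, and let $U$ be the total utility of all other agents. Replacing $\Psi$ by $\Delta^+\cup\{x'\}$ and using Lemma~\ref{lem:marginal}(i) gives
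\begin{equation}\label{eq:floor}
 W+17\le U=c(\Psi\setminus\Delta)+\pi\le c(\Psi\setminus\Delta)+R_d(\Psi\cap\Delta).
\end{equation}
Since $\Psi$ is conflict-free, (P1) bounds the right-hand side as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$\Psi$ contains & Upper bound\\
\midrule
$\Delta^-$ and both of $x,y$ & $n\beta+18+\bar\rho=W+18$\\
$\Delta^-$ and exactly one of $x,y$ & $n\beta+16+\bar\rho=W+16$\\
$\Delta^-$ and neither of $x,y$ & $n\beta+7+(\bar\rho+7)=W+14$\\
$\Delta^+$ & $n\beta+(\bar\rho+10)+7=W+17$\\
neither $\Delta^-$ nor $\Delta^+$ & $(n-1)\beta+(\bar\rho+10)+18+(\bar\rho+7)=W+16$\\
\bottomrule
\end{tabular}
\end{center}
In the fourth row, $\Delta^+$ excludes $x$, $y$, and all of $\Delta$. In the fifth, $\Psi$ contains at most $n-1$ agreements of the cycle. By \eqref{eq:floor}, only the first and fourth rows can occur.

\paragraph{Step 5: $\Psi$ does not contain $\Delta^+$.}
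Suppose it does. Then $U=W+17$ and $d$ has no contracts. For $\varepsilon\in(0,1)$, consider contracts for $S_0$ in which $d$ pays $1-\varepsilon$ times each marginal value. By (P3), (P4), and Lemma~\ref{lem:marginal}, they are individually rational for $r$ and $d$, and they give $r$ the amount $(1-\varepsilon)\bar\rho$ and $d$ a utility of at least $\varepsilon\bar\rho>0$. Agent $r$ can drop everything and sign them, so setwise stability requires $u_r(Y_r)\ge\bar\rho$.

Now take $\varepsilon<1/\bar\rho$. Drop all of $Y$, and sign these contracts together with $\Delta^-\cup\{x,y\}$. The resulting portfolio is conflict-free. To keep its previous utility, each $i\in E\setminus\{r\}$ needs $u_i(Y_i)\ge0$ from $\Delta^-\cup\{x,y\}$, and $r$ needs $u_r(Y_r)-(1-\varepsilon)\bar\rho\ge0$. These amounts sum to at most
\[
 W+17-(1-\varepsilon)\bar\rho=n\beta+17+\varepsilon\bar\rho<n\beta+18=c(\Delta^-\cup\{x,y\}).
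\]
All of these agreements belong to $E$. Nonnegative shares can therefore be chosen so that every member of $E$ gains. Since $d$ also gains, this is a setwise block.

\paragraph{Step 6: $\Psi$ does not contain $\Delta^-\cup\{x,y\}$.}
Suppose it does, and let $S=\Psi\cap\Delta$. Then $s_1,s_2\notin S$. By \eqref{eq:floor} and (P1),
\[
 \bar\rho-1\le\pi\le R_d(S)\le\bar\rho .
\]
By (P2), the utility of $d$ is $v_d(S)-\pi\le L+1$.

Replacing $x$ by $x'$, or $y$ by $y'$, shows that $j$ has a share of at least $7$ in each of $x$ and $y$. Hence $r$'s shares in these two contracts sum to at most $4$. Let $r$ drop $x$, $y$, and $S$, retain $\Delta^-$, and sign $S_1$ with $d$ paying its marginal values. The new portfolio is conflict-free, and both bundles are individually rational by (P4) and Lemma~\ref{lem:marginal}(i). By (P3), agent $r$ gains at least $(\bar\rho+5)-\bar\rho-4=1$, and $d$ obtains at least $L+2$. This is a setwise block.

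Steps~5 and~6 exclude both cases left by Step~4, so the market has no setwise stable outcome.

\end{document}
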